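# Sharp Horizon Thresholds for Mean Field Control with Environment States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field control replaces a cooperative problem with $N$ agents by a single Markov decision process. Unless the dynamics are stable, its guarantees deteriorate with the effective horizon $H=1/(1-\gamma)$. We determine for how long the approximation remains valid when agents interact through a finite environment state. The agents have arbitrary controlled dynamics on a finite space, the reward is any Lipschitz function, and the population influences the transition probabilities of the environment on a fixed strongly connected graph. There are two thresholds. The mean field value approximates the optimum over centralized policies whenever $H=o(N)$, and the optimum over local policies whenever $\log H=o(N)$. Both conditions are sharp. In particular, observing the other agents is asymptotically worthless on sublinear horizons, but can be worth a constant reward per step on linear ones. The proofs rest on a stability theorem for the long-run mean field value that needs no mixing, contraction or convexity assumption on the agents.

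## I. INTRODUCTION

Cooperative multi-agent reinforcement learning becomes intractable as the number of agents grows. Mean field control (MFC) avoids this difficulty by optimizing over the distribution of the agents. In many applications, the agents affect one another through a shared environment, such as a set of queues. Cui, Tahir, Sinzger and Koeppl [1] formulated MFC with such environment states and proved approximate optimality among local policies, for a fixed discount factor and i.i.d. agent states. They left dynamic agent states open, and they argued informally that the states of other agents become uninformative as $N\to\infty$.

Both issues depend on the horizon, which need not be small compared to the population. The experiments in [1], for example, use $H=100$. Fixed-horizon limits for objects in a common environment go back to [2]. For shared global states, an $O(N^{-1/2})$ bound is known for Lipschitz policies and sufficiently small $\gamma$ [3]. Major agents are treated at fixed $\gamma$ in [4], where optimality among joint policies is noted as largely open. Centralized policies under common noise are covered in [5], with an exponent that vanishes as $\gamma\to1$ unless the dynamics contract. For a hidden common state, the bounds in [6] grow exponentially with the horizon. Results for the average reward use ergodicity or contraction conditions [7], [8], or the linear structure of restless bandits without an environment [9], [10]. Several of these works let the mean field enter the agent transitions directly. We keep the structure of [1], in which the dynamics are coupled only through the environment.

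In this work, we allow arbitrary agent dynamics and find the order of the number of agents that guarantees a fixed accuracy in the normalized value. Each entry below suffices for every model and is necessary for some model.

| Environment kernel | Local policies | Centralized policies |
|---|---|---|
| Lipschitz, on a fixed strongly connected graph | $\log H$ | $H$ |
| Lipschitz only | $H^2$ | $H^3$ |

The first row is the main result. The second is elementary and shows that the condition on the graph cannot be dropped.

Our contributions are: (i) we show that the MFC problem has a long-run value, and that small persistent perturbations of the environment cannot raise it by much, however long they act; (ii) we deduce approximate optimality up to linear horizons among centralized policies, and up to exponential horizons among local policies; and (iii) we construct models in which each threshold is attained.

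We use end components [11] and a merging argument familiar from synchronizing automata and products of nonnegative matrices [12]. Our steering step adapts the idea of aligning part of a population and steering the rest [9], [10]. Comparing particles with a shadow flow is also the method of [13] in continuous time. To our knowledge, the stability theorem and the two thresholds are new.

## II. DISPATCH SCENARIO

Each of $N$ agents holds one job and decides when to release it. A released job turns out to have type $+1$ or $-1$ with equal probability. In the next step, it succeeds if a shared server is in the matching mode and fails otherwise. In every step, all agents vote for a mode. If the mean vote is $v\in[-1,1]$, the next mode is $\pm1$ with probability $\frac12\pm\frac v4$. The reward per step is the fraction of agents whose job has succeeded minus the fraction whose job has failed.

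In the mean field model, exactly half of every released batch matches the mode, so every policy has value zero. A central controller can instead release one job at a time, observe its type, and have everyone vote for it. After about $N$ steps, the expected reward is $1/2$. Like Maxwell's demon, and like feedback ratchets in physics [14], the controller turns microscopic information into a macroscopic gain.

We will show that no model of our class permits such a gain in $o(N)$ steps. Local policies need exponentially many steps, even though the agents can signal to each other through the environment.

## III. MEAN FIELD CONTROL

**Notation.** *We write $\mathcal P(\mathcal A)$ for the distributions on a finite set $\mathcal A$, $\|\cdot\|$ for the $l_1$-norm, and $\mathrm{KL}$ for relative entropy. A decision rule is a map $h\colon\mathcal X\to\mathcal P(\mathcal U)$, and $(\mu\otimes h)(x,u)=\mu(x)h(u\mid x)$. Constants $C<\infty$ and $\alpha\in(0,1/2]$ depend only on the model, never on $N$, $\gamma$ or the horizon, and may change between lines.*

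### A. Finite Agent Model

Let $\mathcal X$, $\mathcal U$ and $\mathcal E$ be finite sets of agent states, actions and environment states. The initial environment state $e_0$ is fixed, and the initial agent states are i.i.d. with law $\mu_{\rm in}$. Let $\mathbb G^N_t=\frac1N\sum_i\delta_{(x^i_t,u^i_t)}$, with state marginal $\mu^N_t$. The dynamics are
$$e_{t+1}\sim P^0(e_t,\mathbb G^N_t),\qquad x^i_{t+1}\sim P(\cdot\mid x^i_t,u^i_t,e_t,e_{t+1}),$$
where the agents move independently given the past and $e_{t+1}$. The kernel $P$ is arbitrary.

A *centralized* policy draws the joint action from any distribution depending on the full history. Under a *local* policy, each agent independently draws its action from a distribution depending on its index, its own history and $e_0,\dots,e_t$. The objective is
$$J^N_\gamma(\boldsymbol\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(e_t,\mathbb G^N_t).$$
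Its suprema over the two classes are $V^{N,\rm cen}_\gamma\ge V^{N,\rm loc}_\gamma$. A shared random seed would not raise either value, since one can condition on it.

Let $\bar J^N_T$ be the expected average reward over the first $T$ steps. For a random variable $\tau$ with $\mathbb P(\tau=T)=(1-\gamma)^2T\gamma^{T-1}$,
$$J^N_\gamma=\mathbb E\,\bar J^N_\tau,\qquad \mathbb E\tau\le2H,\qquad \mathbb E[1/\tau]=1/H.\tag{1}$$

### B. Mean Field Model

For a measure $G$ on $\mathcal X\times\mathcal U$, write $GP_{ee'}=\sum_{x,u}G(x,u)P(\cdot\mid x,u,e,e')$. A mean field policy $\pi$ selects a decision rule $h_t$ as a function of $e_0,\dots,e_t$. Starting from $\mu_0=\mu_{\rm in}$,
$$G_t=\mu_t\otimes h_t,\qquad e_{t+1}\sim P^0(e_t,G_t),\qquad \mu_{t+1}=G_tP_{e_te_{t+1}}.$$
The objective $J_\gamma(\pi)$ is defined with $G_t$ in place of $\mathbb G^N_t$, and its supremum is $V_\gamma$. Since $\mu_t$ is a function of the environment history, feedback on $(e_t,\mu_t)$ is included. We write $\boldsymbol\pi^N(\pi)$ for the local policy in which every agent samples from $h_t(x^i_t)$. We often use that
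$$\|\mu\otimes h-\mu'\otimes h\|=\|\mu-\mu'\|,\qquad \|GP_{ee'}-G'P_{ee'}\|\le\|G-G'\|.\tag{2}$$

**Assumption 1.** We have $|r|\le1$, and $r(e,\cdot)$ and $P^0(e,\cdot)$ are $L$-Lipschitz for some $L\ge1$.

**Assumption 2.** There are $p>0$ and a strongly connected directed graph on $\mathcal E$, with loops allowed, such that for every $G$ we have $P^0(e'\mid e,G)\ge p$ on edges and $P^0(e'\mid e,G)=0$ otherwise.

Assumption 2 holds, for instance, for the queues in [1] if each queue receives some Poisson background traffic. It does not restrict the agents, which may have absorbing states, periodicity and irreversible actions. Under Assumption 1, the value function $V_\gamma(e,\mu)$ satisfies the Bellman equation and an optimal policy exists [15].

### C. First Estimates

**Lemma 1.** *For any centralized policy, choose $h_t$ with $\mathbb G^N_t=\mu^N_t\otimes h_t$. Along the realized environment path, let $\mu_0=\mu_{\rm in}$, $G_t=\mu_t\otimes h_t$ and $\mu_{t+1}=G_tP_{e_te_{t+1}}$. Then*
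$$\mathbb E\max_{t<T}\|\mathbb G^N_t-G_t\|\le C\sqrt{T/N}.$$

*Proof.* Put $I_t=\mathrm{KL}(\mu^N_t\|\mu_t)=\mathrm{KL}(\mathbb G^N_t\|G_t)$. Let $\Gamma_t$ be the empirical distribution of the triples $(x^i_t,u^i_t,x^i_{t+1})$, and let $P_t$ be the agent kernel for $(e_t,e_{t+1})$. Data processing and the chain rule give
$$I_{t+1}\le \mathrm{KL}(\Gamma_t\|G_t\otimes P_t)=I_t+\xi_t,\qquad \xi_t=\mathrm{KL}(\Gamma_t\|\mathbb G^N_t\otimes P_t).$$
The empirical distribution of $n$ i.i.d. samples in $\mathcal X$ has expected $\chi^2$-divergence, and hence expected relative entropy, at most $|\mathcal X|/n$. Apply this to each group of agents with the same state and action. We obtain $\mathbb E\xi_t\le C/N$, and likewise $\mathbb EI_0\le C/N$. Since $\xi_t\ge0$, we have $\mathbb E\max_{t<T}I_t\le CT/N$. Pinsker's inequality finishes the proof. ∎

**Proposition 1.** *Under Assumption 1:*

1. *$V^{N,\rm cen}_\gamma\le V_\gamma+CH^{3/2}/\sqrt N$.*
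2. *For each local $\boldsymbol\pi$ there is a mean field policy $\pi$ with $|J^N_\gamma(\boldsymbol\pi)-J_\gamma(\pi)|\le CH/\sqrt N$. For $\boldsymbol\pi=\boldsymbol\pi^N(\pi)$ one may take $\pi$ itself. Under Assumption 2, the bound improves to $C\sqrt{H/N}$.*

*Proof.* 1) Let $\mathcal F_t$ be the history including the actions at time $t$. For the process of Lemma 1, the Bellman equation gives
$$V_\gamma(e_t,\mu_t)\ge(1-\gamma)r(e_t,\mathbb G^N_t)+\gamma\,\mathbb E[V_\gamma(e_{t+1},\mu_{t+1})\mid\mathcal F_t]-L\|\mathbb G^N_t-G_t\|.$$
Sum with weights $\gamma^t$ and apply Lemma 1.

2) Let $\mathbb P^w$ be the law of the agents when the environment is forced to follow a path $w$. By locality, the agents are independent under $\mathbb P^w$. The means $\bar G_t=\mathbb E^w\mathbb G^N_t$ depend on $w$ only up to time $t$ and obey the mean field recursion. They therefore define a mean field policy $\pi$.

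Consider the auxiliary system in which the agents follow $\boldsymbol\pi$ and the environment follows $P^0(e_t,\bar G_t)$. Its environment has the mean field law, and given the environment, its agents have law $\mathbb P^w$. Hence $\mathbb E\|\mathbb G^N_t-\bar G_t\|^2\le C/N$ in that system. By stepwise coupling, the auxiliary and true histories up to time $t$ differ by at most $Ct/\sqrt N$ in total variation. Under Assumption 2, the chain rule bounds the relative entropy of the auxiliary law with respect to the true law by $(L^2/p)\,Ct/N$. This improves the total variation bound to $C\sqrt{t/N}$. Summing over $t$ proves both claims. ∎

## IV. LONG-RUN DYNAMIC PROGRAMMING PRINCIPLE

Assumptions 1 and 2 hold throughout Sections IV and V. The estimates above write off the whole future after one mismatch in the environment. We now show that a mismatch essentially costs only the mass involved in recent irreversible moves, and that the total of this mass is bounded.

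### A. Safe Actions and Mixing Paths

A *successor* of a triple $(e,x,u)$ is a pair $(e',x')$ such that $(e,e')$ is an edge and $P(x'\mid x,u,e,e')>0$. A nonempty set of triples is *closed* if all their successors lie in its projection to $\mathcal E\times\mathcal X$. It is an *end component* if, in addition, its triples make this projection strongly connected. Every closed set contains an end component, namely its part over a bottom strongly connected component.

The union of two end components with overlapping projections is an end component. The maximal ones $D_1,\dots,D_k$ thus have disjoint projections $\mathcal C_1,\dots,\mathcal C_k$, called *classes*. Every slice $\mathcal C_j(e)=\{x:(e,x)\in\mathcal C_j\}$ is nonempty by strong connectivity of the environment, so $k\le|\mathcal X|$.

A triple is *safe* if it lies in some $D_j$. A decision rule at $e$ is safe if it uses only safe actions inside the classes. Let $h^\circ$ be the rule that is uniform on the safe actions inside the classes and uniform on $\mathcal U$ elsewhere. Define
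$$f(e,G)=G\{(x,u):(e,x,u)\text{ is unsafe}\},\qquad m(e,\mu)=\big(\mu(\mathcal C_j(e))\big)_{j\le k}.$$
A measure is *settled* if it is supported on the classes. The mass outside the classes is always at most $f$, and safe rules never decrease any class mass. Every rule $h$ has a *safe modification* $h^{\rm s}$, obtained by reassigning the unsafe actions inside the classes, with
$$\|\mu\otimes h-\mu\otimes h^{\rm s}\|\le2f(e,\mu\otimes h).\tag{3}$$
Let $P_{\min}$ be the smallest positive entry of $P$.

**Lemma 2.** *There is $\psi\colon\mathcal E\times\mathcal X\to[0,C]$ such that, for every triple and every distribution $Q\ge p$ on the out-neighbors of $e$,*
$$\sum_{e',x'}Q(e')P(x'\mid x,u,e,e')\psi(e',x')\ge\psi(e,x)+\mathbf 1\{(e,x,u)\text{ is unsafe}\}.$$

*Proof.* Call each class, and each single pair outside the classes, a node. Every nonempty set $\mathcal N$ of nodes contains a node all of whose unsafe triples have a successor outside $\bigcup\mathcal N$. Otherwise, pick at each node of $\mathcal N$ an unsafe triple with no such successor, and add the sets $D_j$ for the classes in $\mathcal N$. The result is closed, and any bottom component is a union of nodes. This gives an end component containing an unsafe triple, which is impossible.

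Remove such nodes one at a time and number them $1,\dots,n$ in order of removal. An unsafe triple leads to a smaller number with probability at least $q=pP_{\min}$, while a safe triple preserves the number. Set $\psi=(2/q)^{n-i}$ on node $i$. After an unsafe triple, the expected value is at least $2\psi\ge\psi+1$. ∎

In particular, each agent takes at most $C$ unsafe actions in expectation, under any policy.

Two agents in the same class may still be unable to meet, because they see the same environment. We remove this obstruction by giving the environment a finite memory. A *cover* is a finite strongly connected graph with a map to $\mathcal E$ that sends the out-neighbors of each vertex bijectively onto those of its image. The model lifts to any cover. Once a lift of $e_0$ is fixed, the lifted state is a function of $e_0,\dots,e_t$, so no policy class or value changes. Since $k\le|\mathcal X|$ for every cover, **we replace $\mathcal E$ by a cover that maximizes $k$.**

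For a path $w$ from $e$ and $x\in\mathcal C_j(e)$, let $xw$ be the set of agent states reachable along $w$ by safe actions. Call $w$ *mixing* if $xw$ depends only on $j$, and write $S_j(w)$ for this set.

**Lemma 3.** *There is $\ell\ge1$ such that a mixing path of length $\ell$ starts at every $e$.*

*Proof.* Suppose $x,y\in\mathcal C_j(e)$ satisfy $xw\cap yw=\emptyset$ for all $w$. The tuples $(\text{end of }w,\,xw,\,yw)$ form a finite graph under extension of $w$. Any bottom component of it is a cover, with vertices $(e',S,S')$.

In the lifted model, consider the lifts of safe triples with agent state in $S$, those with agent state in $S'$, and the lifts of each $D_i$ with $i\ne j$. These are $k+1$ closed sets with disjoint projections, and each contains an end component. An end component of the lifted model projects onto an end component, so it uses only lifts of safe triples. Such triples cannot leave any of the $k+1$ projections, so no end component meets two of them. The lifted model therefore has at least $k+1$ classes. A cover of a cover is a cover, so this contradicts maximality.

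Thus any two states of $\mathcal C_j(e)$ can be merged along some path. Merging repeatedly gives a path $w$ and a state $y$ with $y\in xw$ for all $x\in\mathcal C_j(e)$. Let $M$ be the largest size of a set $x'v'$, over all starting points in $\mathcal C_j$ and all paths $v'$. Since $\mathcal C_j$ is strongly connected, some path $v$ has $|yv|=M$. Then $xwv\supseteq yv$ forces $xwv=yv$ for every $x\in\mathcal C_j(e)$.

Independence of the starting state within class $j$ persists when a path is extended at either end. Concatenate such paths over $j$ and extend them to a common length. ∎

We call $\ell$ consecutive steps a *slot*. Given the past, a slot is mixing with probability at least $p^\ell$. Along a mixing slot $w$, the rule $h^\circ$ takes each state of class $j$ to each state of $S_j(w)$ with probability at least $a=(P_{\min}/|\mathcal U|)^\ell$.

**Lemma 4.** *Let $\mu,\mu'$ be settled nonnegative measures at $e$ with equal class masses, and let $\Delta=\|\mu-\mu'\|$. Let $\mu$ evolve for one slot under safe rules that depend on the path so far. There are such rules for $\mu'$ that keep the state-action measures within $\Delta$ and give*
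$$\|\mu_\ell-\mu'_\ell\|\le(1-a\mathbf 1\{\text{the slot is mixing}\})\Delta.$$
*If $\mu$ uses $h^\circ$, so does $\mu'$.*

*Proof.* Let the part $\mu\wedge\mu'$ of $\mu'$ use the rules of $\mu$, and let the remainder use $h^\circ$. Their sum is generated by safe rules. The remainders of $\mu$ and $\mu'$ have the same class masses $s_j$, with $\sum_js_j=\Delta/2$. This gives the bound $\Delta$. After a mixing slot, both remainders are supported on $\bigcup_jS_j$. At each state of $S_j$, the first has mass at most $s_j$ and the second at least $as_j$. They therefore overlap in mass at least $a\Delta/2$. ∎

We say that $\mu'$ *chases* $\mu$.

### B. The Long-Run Value

Let $\mathcal P_k=\mathcal P(\{1,\dots,k\})$. A *profile* at $e$ is a tuple $\nu=(\nu_j)_{j\le k}$ with $\nu_j\in\mathcal P(\mathcal C_j(e))$, and we write $m\nu=\sum_jm_j\nu_j$. Safe rules act on profiles independently of $m$.

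**Lemma 5.** *There is a Lipschitz function $g\colon\mathcal P_k\to[-1,1]$ with the following property. For each $m$, there is a function $b_m$ on the settled states with class masses $m$, bounded by $C$ and $C$-Lipschitz in $\mu$, such that*
$$g(m)+b_m(e,\mu)=\max_{\substack{G=\mu\otimes h\\ h\text{ safe}}}\Big[r(e,G)+\sum_{e'}P^0(e'\mid e,G)\,b_m(e',GP_{ee'})\Big].\tag{4}$$

*Proof.* Fix $m$ and $\beta<1$. Let $Y$ be the unnormalized $\beta$-discounted value on these states when only safe rules are allowed. Let $s=\max Y-\min Y$, and let $\Lambda$ be the Lipschitz constant of $Y$ in $\mu$. Value iteration and (2) show that $\Lambda<\infty$.

Run optimal rules from $(e,\mu)$ for one slot, and chase from $(e,\mu')$. The laws of the two environment paths differ by at most $\ell L\|\mu-\mu'\|$. Lemma 4 gives
$$\Lambda\le\ell L+\ell L(2\ell+s)+(1-ap^\ell)\Lambda,$$
so $\Lambda\le C(1+s)$.

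Write $z_t=(e_t,\mu_t)$. Since $(1-\beta)|Y|\le1$, we have $\mathbb EY(z_t)\le Y(z_0)+2t$ under any safe rules, and $\mathbb EY(z_t)\ge Y(z_0)-2t$ under optimal ones. Each path of length $t$ has probability at least $p^t$. From a minimizer of $Y$, any safe rules therefore give $Y(z_t)\le\min Y+2tp^{-t}$ along every path. From a maximizer, optimal rules give $Y(z_t)\ge\max Y-2tp^{-t}$ along every path.

Fix a path of $n$ mixing slots starting at the environment state of a maximizer. From a minimizer, move to that environment state in at most $|\mathcal E|$ steps, and then chase the optimally controlled maximizer along this path. This yields $s\le C_n+2(1-a)^n\Lambda$, where $C_n$ does not depend on $m$ or $\beta$. For a large fixed $n$, we conclude that $s,\Lambda\le C$. By Arzelà–Ascoli, $Y-\min Y$ and $(1-\beta)\min Y$ converge along a sequence $\beta\to1$ to a solution of (4).

Finally, evaluate (4) for $m$ and $m'$ at a maximizer $(e,\nu)$ of $b_m(e,m\nu)-b_{m'}(e,m'\nu)$, using the rule that is optimal for $m$ in both. The next profiles agree, while rewards and environment kernels differ by at most $L\|m-m'\|$. Subtracting gives $g(m)-g(m')\le C\|m-m'\|$. ∎

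Define
$$F(e,\mu)=\min\{g(m'):m'\in\mathcal P_k,\ m'\ge m(e,\mu)\},$$
$$(\mathcal T\phi)(e,\mu)=\sup_{G=\mu\otimes h}\sum_{e'}P^0(e'\mid e,G)\,\phi(e',GP_{ee'}).$$
The feasible set in $F$ is $m+(1-\|m\|)\mathcal P_k$, so $F$ is $L_F$-Lipschitz in $\mu$ for some $L_F\ge1$. Safe rules cannot decrease $F$, so $\mathcal TF\ge F$. The continuous functions $\mathcal T^nF$ therefore increase to a lower semicontinuous function $W$ with
$$F\le W\le1,\qquad \mathcal TW\le W.$$
We put $V_*=W(e_0,\mu_{\rm in})$. Corollary 1 will identify it as the long-run value.

Fix a closed path $w_*$ at some $e_*$ that begins with a mixing slot. Choose a profile $\nu_*$ that is invariant under $h^\circ$ along $w_*$. Let $\mathcal R(e)\ne\emptyset$ be the set of profiles at $e$ reachable from $(e_*,\nu_*)$ by safe rules along some path.

**Lemma 6.** *For every $(e,\mu)$ there is $m'\in\mathcal P_k$ with $m'\ge m(e,\mu)$ such that*
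$$W(e',m'\nu)\le W(e,\mu)\qquad\text{for all }e'\in\mathcal E,\ \nu\in\mathcal R(e').$$

*Proof.* The states whose class masses dominate $m(e,\mu)$ form a compact set that is invariant under safe rules. The minimizers of $W$ on it form a nonempty closed set $\mathcal M$. Since $\mathcal TW\le W$ and every edge has positive probability, $\mathcal M$ is invariant under every safe rule along every edge.

Run $h^\circ$ from a point of $\mathcal M$. By Lemma 2, the expected mass outside the classes is summable over time. Being closed, $\mathcal M$ therefore contains a settled state. Let $m'$ be its class masses. Move from it to $e_*$ and repeat $w_*$ under $h^\circ$. By Lemma 4, the states converge to $(e_*,m'\nu_*)$, which thus lies in $\mathcal M$. Invariance of $\mathcal M$ gives the claim. ∎

### C. Stability

For a nonnegative measure $\mu$, let
$$d(e,\mu)=\inf_{\nu\in\mathcal R(e)}\|\mu-m(e,\mu)\nu\|.$$
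This function is $2$-Lipschitz in $\mu$. For any sequence of distributions $G_t$ with marginals $\mu_t$ along a path, write
$$f_t=f(e_t,G_t),\qquad d_t=d(e_t,\mu_t),\qquad c_t=\|\mu_{t+1}-G_tP_{e_te_{t+1}}\|.$$
We call $c_t$ the *correction*. For $1\le n\le\ell$,
$$d_{t+n}\le\big(1-a\mathbf 1\{n=\ell\text{ and the slot is mixing}\}\big)d_t+C\sum_{s=t}^{t+n-1}(f_s+c_s).\tag{5}$$
To see this, let $\lambda$ be the restriction of $\mu_t$ to the classes, so that $d(e_t,\lambda)\le d_t$. Evolve $\lambda$ under the safe modifications of the rules of $G_s$. By (2) and (3), it ends within $3\sum_s(f_s+c_s)$ of $\mu_{t+n}$. Chase it from $m(e_t,\lambda)\nu$ with $\nu\in\mathcal R(e_t)$. The chasing profile remains in $\mathcal R$, so Lemma 4 and an infimum over $\nu$ give (5).

So far we only know that $W$ is semicontinuous. We regularize it by
$$W_\kappa(e,\mu)=\min_{\tilde\mu\in\mathcal P(\mathcal X)}\big[W(e,\tilde\mu)+\kappa\|\mu-\tilde\mu\|\big].$$
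This function is $\kappa$-Lipschitz and satisfies $-1\le W_\kappa\le W$. For $\kappa\ge L_F$, it also satisfies $W_\kappa\ge F$. The next lemma is the central estimate: an error in the environment kernel is charged only in proportion to $f+d$.

**Lemma 7.** *There is a constant $A>0$ such that the following holds. Let $G=\mu\otimes h$, $\varphi=f(e,G)+d(e,\mu)$ and $\kappa>0$. For every distribution $Q$ on the out-neighbors of $e$,*
$$\sum_{e'}Q(e')W_\kappa(e',GP_{ee'})\le W_{\kappa(1+AL\varphi)}(e,\mu)+\kappa A\varphi\,\|Q-P^0(e,G)\|.$$

*Proof.* Fix $\tilde\mu$, and put $\Delta=\|\mu-\tilde\mu\|$ and $\tilde G=\tilde\mu\otimes h$. Write $f=f(e,G)$, $\mu_{e'}=GP_{ee'}$, $\tilde\mu_{e'}=\tilde GP_{ee'}$ and $y(e')=W(e',\tilde\mu_{e'})+\kappa\Delta$. We claim that for all out-neighbors $e',e''$,
$$W_\kappa(e',\mu_{e'})\le y(e'')+\kappa A\varphi\,\mathbf 1\{e'\ne e''\}.\tag{6}$$
For $e'=e''$, this follows from (2). Otherwise, let $m'$ be given by Lemma 6 at $(e'',\tilde\mu_{e''})$. Let $s_j$ be the $G$-mass of safe triples in class $j$. Then $\|s\|=1-f$, and $s$ is dominated by both $m(e',\mu_{e'})$ and $m(e'',\mu_{e''})$. Consequently,
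$$\sum_j(s_j-m'_j)^+\le\sum_j\big(m_j(e'',\mu_{e''})-m_j(e'',\tilde\mu_{e''})\big)^+\le\Delta/2.$$
Hence $\|s-m'\|\le\Delta+f$ and $\|m(e',\mu_{e'})-m'\|\le\Delta+2f$. Using (5) for one step without correction,
$$\inf_{\nu\in\mathcal R(e')}\|\mu_{e'}-m'\nu\|\le d(e',\mu_{e'})+\Delta+2f\le\Delta+A\varphi.$$
Since $W(e',m'\nu)\le W(e'',\tilde\mu_{e''})$ for all these $\nu$, (6) follows.

Average (6) over a maximal coupling of $e'\sim Q$ and $e''\sim P^0(e,\tilde G)$. As $\mathcal TW\le W$, the left side of the lemma is at most
$$W(e,\tilde\mu)+\kappa\Delta+\kappa A\varphi\big(\|Q-P^0(e,G)\|+L\Delta\big).$$
Minimize over $\tilde\mu$. ∎

**Theorem 1.** *Let $(e_t,G_t)_{t\le T}$ start at $e_0$ and be adapted to a filtration of finite $\sigma$-fields $\mathcal F_t$, with $G_t\in\mathcal P(\mathcal X\times\mathcal U)$. Suppose that the law $Q_t$ of $e_{t+1}$ given $\mathcal F_t$ is supported on the out-neighbors of $e_t$ and is at least $p$ on each. If*
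$$\mathbb E\Big[\|\mu_0-\mu_{\rm in}\|+\sum_{t<T}c_t+\max_{t<T}\|Q_t-P^0(e_t,G_t)\|\Big]\le\epsilon,$$
*then*
$$\frac1T\,\mathbb E\sum_{t<T}r(e_t,G_t)\le V_*+C\big(\epsilon^\alpha+T^{-1/2}\big).$$

The errors in the environment kernel enter through their maximum, rather than their sum.

*Proof.* We may assume $0<\epsilon\le1$. Write $z_t=(e_t,\mu_t)$ and $\varphi_t=f_t+d_t$.

*Step 1: exponential tails for $\sum\varphi_t$.* By Lemma 2, the bounded process $\Psi_t=\sum_x\mu_t(x)\psi(e_t,x)$ satisfies
$$\mathbb E[\Psi_{t+1}+Cc_t\mid\mathcal F_t]\ge\Psi_t+f_t.\tag{7}$$
Let $\sigma$ be the first $t$ with $\sum_{s<t}c_s>1$, or $T$ if there is none. Then $\sum_{s<\sigma}c_s\le3$ and $\mathbb P(\sigma<T)\le\epsilon$. By (7), $\mathbb E[\sum_{t\le s<\sigma}f_s\mid\mathcal F_t]\le C$.

Apply (5) to consecutive slots starting at $t$. Up to the terms $f_s+c_s$ with $s<\sigma$, the variables $d_{t+n\ell}\mathbf 1\{t+n\ell<\sigma\}$ contract in conditional expectation by the factor $1-ap^\ell$. Summing over $n$, and using (5) again inside the slots, gives a constant $C_1$ with
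$$\mathbb E\Big[\sum_{t\le s<\sigma}\varphi_s\,\Big|\,\mathcal F_t\Big]\le C_1\qquad\text{for all }t.$$
Put $\Phi=\sum_{s<\sigma}\varphi_s$. As in Khas'minskii's lemma [16], expanding $\Phi^n$ over ordered indices and conditioning repeatedly gives $\mathbb E\Phi^n\le n!\,C_1^n$. Hence $\mathbb E\exp(\Phi/(2C_1))\le2$.

*Step 2: a decreasing penalty.* Put $\kappa_0=\epsilon^{-1/2}$ and $\kappa_{t+1}=\kappa_t/(1+AL\varphi_t)$, which is $\mathcal F_t$-measurable. Lemma 7 with $\kappa=\kappa_{t+1}$ gives
$$\mathbb E[W_{\kappa_{t+1}}(z_{t+1})\mid\mathcal F_t]\le W_{\kappa_t}(z_t)+\frac{\kappa_t-\kappa_{t+1}}L\|Q_t-P^0(e_t,G_t)\|+\kappa_0\,\mathbb E[c_t\mid\mathcal F_t].$$
The differences $\kappa_t-\kappa_{t+1}$ sum to at most $\kappa_0$, so $\mathbb EW_{\kappa_t}(z_t)\le V_*+\sqrt\epsilon$. On $\{\sigma=T\}$, we have $\kappa_T\ge\kappa_0\exp(-AL\Phi)$. Step 1 therefore gives
$$\mathbb P(\kappa_T<L_F)\le\epsilon+2\big(L_F\sqrt\epsilon\big)^{1/(2C_1AL)}.$$
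Outside this event, $F(z_t)\le W_{\kappa_t}(z_t)$. Thus
$$\mathbb EF(z_t)\le V_*+C\epsilon^\alpha\qquad\text{for all }t\le T.\tag{8}$$

*Step 3: running rewards.* Split time into windows of length $\lceil\sqrt T\rceil$. At the start $t$ of a window, choose $\bar m$ attaining the minimum in $F(z_t)$. Choose a settled distribution $\lambda_t$ with class masses $\bar m$ that dominates the restriction of $\mu_t$ to the classes. Then $\|\lambda_t-\mu_t\|\le2f_t$. Evolve it under the safe modifications, obtaining state-action measures $G'_s$. Throughout the window, $\|G_s-G'_s\|$ is at most four times the sum of $f+c$ over the window. By (4),
$$r(e_s,G'_s)\le F(z_t)+b_{\bar m}(e_s,\lambda_s)-\mathbb E[b_{\bar m}(e_{s+1},\lambda_{s+1})\mid\mathcal F_s]+C\|Q_s-P^0(e_s,G'_s)\|.$$
Take expectations and sum. The terms in $b_{\bar m}$ telescope within each window and total at most $C\sqrt T$. By (7), $\mathbb E\sum_{t<T}(f_t+c_t)\le C$, so replacing $G'_s$ by $G_s$ also costs at most $C\sqrt T$. The kernel errors then contribute at most $CT\epsilon$. Together with (8), this proves the theorem. ∎

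## V. APPROXIMATE OPTIMALITY

We first show that one shared local policy nearly attains $V_*$ on all long horizons at once.

**Theorem 2.** *For every $\epsilon>0$, there are a mean field policy $\pi$ and $K<\infty$ such that $\bar J^N_T(\boldsymbol\pi^N(\pi))\ge V_*-\epsilon$ for all $N,T\ge K$.*

*Proof.* Fix $\delta\in(0,1)$ and choose $n_1$ with $\mathcal T^{n_1}F(e_0,\mu_{\rm in})\ge V_*-\delta$. Follow a policy attaining this value for $n_1$ steps, and then use $h^\circ$ until a time $n_2>n_1$. In the mean field model, $\mathbb EF(e_{n_2},\mu_{n_2})\ge V_*-\delta$. The mass outside the classes is nonincreasing under $h^\circ$, so by Lemma 2 its expectation at time $n_2$ is at most $C/(n_2-n_1)$.

At time $n_2$, choose $\bar m$ and $\lambda_{n_2}$ from $\mu_{n_2}$ as in Step 3 above. From then on, use
$$h_t=(1-\delta)h^*_t+\delta h^\circ,$$
where $h_t^*$ attains the maximum in (4) at $(e_t,\lambda_t)$, and $\lambda_t$ evolves under $h_t$. All these objects are functions of the environment history.

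Now consider $N$ agents, and put $\rho=2\sum_j(\bar m_j-m_j(e_{n_2},\mu^N_{n_2}))^+$. The coupling in Proposition 1, up to the fixed time $n_2$, shows that as $N\to\infty$,
$$\mathbb Eg(\bar m)\ge V_*-\delta-o(1),\qquad \mathbb E\rho\le C/(n_2-n_1)+o(1).$$
The empirical class masses never decrease after $n_2$. Hence $\mu^N_t$ stays within $\rho$ of a settled distribution with class masses $\bar m$.

Along any slot, the transition matrix of an agent is a mixture giving weight $\delta^\ell$ to the matrix of $h^\circ$. Sampling actions and transitions adds an expected error of at most $C/\sqrt N$ per step. With $\Delta_t=\|\mu^N_t-\lambda_t\|$ and $\theta=a(\delta p)^\ell$, Lemma 4 yields
$$\mathbb E\Delta_{t+\ell}\le(1-\theta)\mathbb E\Delta_t+2\mathbb E\rho+C/\sqrt N.$$
Therefore
$$\frac1T\sum_{n_2\le t<T}\mathbb E\|\mathbb G^N_t-\lambda_t\otimes h_t\|\le\frac C\theta\Big(\mathbb E\rho+\frac1{\sqrt N}+\frac1T\Big).$$
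By (4) and the Lipschitz bounds,
$$r(e_t,\mathbb G^N_t)\ge g(\bar m)+b_{\bar m}(e_t,\lambda_t)-\mathbb E[b_{\bar m}(e_{t+1},\lambda_{t+1})\mid\mathcal F_t]-C\big(\delta+\|\mathbb G^N_t-\lambda_t\otimes h_t\|\big).$$
Average over $t$. The first $n_2$ steps cost at most $2n_2/T$. Choosing $\delta$, $n_1$, $n_2$ and $K$ in this order proves the claim. ∎

**Corollary 1.** *As $\gamma\to1$, we have $V_\gamma\to V_*$.*

*Proof.* Theorem 1 with $\epsilon=0$ and the averaging identity in (1) give $\limsup V_\gamma\le V_*$. Theorem 2 and (1) give $J^N_\gamma(\boldsymbol\pi^N(\pi))\ge V_*-\epsilon-2K/H$ for $N\ge K$. Let $N\to\infty$ using Proposition 1, and then let $\gamma\to1$. ∎

For centralized policies, Lemma 1 provides a process to which Theorem 1 applies when $T\ll N$. For local policies, we construct one that lasts exponentially longer. Conditional on a long environment history, the agents may be strongly dependent. We therefore restart from their true states in short blocks, and absorb the resulting discrepancies in a small reserve of mass.

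**Lemma 8.** *Let $\delta=((1+\log T)/N)^{1/7}$. For every local policy, there are distributions $G_t$, adapted to the $N$-agent history enlarged by independent coin tosses, such that*
$$\mathbb E\Big[\|\mu_0-\mu_{\rm in}\|+\sum_{t<T}c_t+\max_{t<T}\|\mathbb G^N_t-G_t\|\Big]\le C\delta.$$

*Proof.* We may assume that $\delta$ is below a small constant, since otherwise the process of Lemma 1 suffices.

*Step 1: blocks.* Divide time into slots. At the end of each, toss a coin with probability $\delta^2$ of heads. A slot is *successful* if it is mixing and its coin shows heads. Group the slots into consecutive blocks, each ending at its first successful slot or after
$$B=\ell\big\lceil\delta^{-2}p^{-\ell}\log(T/\delta)\big\rceil\le C\delta^4N$$
steps, whichever comes first. We consider only blocks starting before $T$. With probability at least $1-\delta$, all of them end successfully.

Let $\mathcal F^b$ be the full history at the start of block $b$, before actions are drawn. Condition on $\mathcal F^b$. Let $\omega$ consist of the environment path $w$ and the coins of the block. Let $\mathbb P^w$ be the law of the agent trajectories in the block when the environment is forced to follow $w$. By locality, it is a product measure. The means $\bar G_t=\mathbb E^w\mathbb G^N_t$ and $\bar\mu_t=\mathbb E^w\mu^N_t$ are adapted and obey the mean field recursion, starting from the true empirical distribution.

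Given $\omega$, the true law of the trajectories has a density with respect to $\mathbb P^w$ proportional to
$$\Lambda=\prod_{t\text{ in the block}}P^0(e_{t+1}\mid e_t,\mathbb G^N_t)\in[p^B,1].$$
Changing one trajectory changes $\log\Lambda$ by at most $\chi=2LB/(pN)$, where $1/N\le\chi\le C\delta^4$. We obtain two facts.

- (a) The joint density is at most $p^{-B}$.
- (b) Given $\omega$ and all other trajectories, the trajectory of one agent has a density between $\exp(-\chi)$ and $\exp(\chi)$ with respect to its $\mathbb P^w$-marginal.

*Step 2: concentration.* Put $\eta=a\delta/(2k)$. We require $\|\mathbb G^N_t-\bar G_t\|\le\eta$ throughout every block, and $\|\mu^N-\bar\mu\|\le\eta$ at every block end. By (a) and Hoeffding's inequality, this fails with probability at most
$$CT(B+1)p^{-B}\exp(-N\eta^2/2)\le C\exp\big(C\delta^4N-\delta^2N/C\big)\le\delta.$$
The last step uses $N\ge\delta^{-7}$ and the smallness of $\delta$.

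*Step 3: class masses.* At the end of block $b$, let $Z_b=m(e,\mu^N)-m(e,\bar\mu)$. Its $j$-th coordinate is $\frac1N\sum_iy_i$, where $y_i$ is the indicator that agent $i$ ends in class $j$, minus its $\mathbb P^w$-mean.

Let $U_i$ be the event that agent $i$ takes an unsafe action in the block. Outside $U_i$, the indicator keeps its initial value, so $\mathbb E^w|y_i|\le2\mathbb P^w(U_i)$. By (b), still conditionally on $\mathcal F^b$,
$$\big|\mathbb E[y_i\mid\omega,\text{other trajectories}]\big|\le C\chi\,\mathbb P(U_i\mid\omega),\qquad \mathbb E[y_i^2\mid\omega]\le C\,\mathbb P(U_i\mid\omega).$$
Since $|y_{i'}|\le1$, the first bound also holds for $|\mathbb E[y_iy_{i'}\mid\omega]|$ when $i'\ne i$. With $\rho_b=\frac1N\sum_i\mathbb P(U_i\mid\mathcal F^b)$, it follows that
$$\|\mathbb E[Z_b\mid\mathcal F^b]\|+\mathbb E[\|Z_b\|^2\mid\mathcal F^b]\le C\chi\rho_b.$$
Lemma 2 gives $\mathbb E\sum_b\rho_b\le C$. Splitting off the conditional means and applying Doob's inequality yields
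$$\mathbb E\max_n\Big\|\sum_{b\le n}Z_b\Big\|\le C\sqrt\chi\le C\delta^2.\tag{9}$$

*Step 4: agents in transit.* At the end of a successful block, let $S=\bigcup_jS_j$ for its last slot, and put $o_b=(\mu^N+\bar\mu)(\mathcal X\setminus S)$. For other blocks, put $o_b=0$. An agent outside $S$ must have taken an unsafe action in that slot. Each coin is independent of the actions in its slot. The expected total contribution of $\mu^N$ is thus at most $\delta^2\,\mathbb E\sum_tf(e_t,\mathbb G^N_t)\le C\delta^2$. By (b), the expected contribution of $\bar\mu$ is at most $\exp(\chi)$ times as large. Hence
$$\mathbb E\sum_bo_b\le C\delta^2.\tag{10}$$

Call the history *good* up to a block end if all blocks so far were successful, met the requirements of Step 2, and satisfied
$$\max_n\Big\|\sum_{b\le n}Z_b\Big\|+2\sum_bo_b\le\frac{\delta}{2k}.\tag{11}$$
By (9), (10) and Markov's inequality, the whole history is good with probability at least $1-C\delta$.

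*Step 5: the reserve.* Start with a settled measure $\lambda_0$ of mass $\delta/k$ in each class. Within a block, evolve it under $h^\circ$ and set
$$G_t=(1-\delta)\bar G_t+\lambda_t\otimes h^\circ.$$
This requires no corrections inside a block. At a good block end, let $\Pi$ be the linear map that fixes mass in $S$ and moves all other mass to one state of $S$. Update the reserve by
$$\lambda\leftarrow\lambda+(1-\delta)\Pi(\bar\mu-\mu^N),$$
and start the next block from $(1-\delta)\mu^N+\lambda$.

The update preserves the total mass $\delta$. It changes the class masses of the reserve by $-(1-\delta)Z_b$, up to an error of norm at most $2o_b$. By (11), each class mass remains at least $\delta/(2k)$. After the mixing slot and before the update, the reserve therefore has mass at least $\eta$ at every state of $S$. The update is supported on $S$ and has norm at most $\eta$, so the reserve stays nonnegative and settled. The correction at the block end is
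$$(1-\delta)\|(\Pi-\mathrm{Id})(\bar\mu-\mu^N)\|\le2o_b.$$
At the first block end that is not good, omit the update and let the whole measure follow $h^\circ$ from then on.

By (10), $\mathbb E\sum_tc_t\le C\delta^2$. On a good history, $\|\mathbb G^N_t-G_t\|\le\eta+2\delta$ for all $t<T$. Finally, $\mathbb E\|\mu_0-\mu_{\rm in}\|\le2\delta+C/\sqrt N\le C\delta$. ∎

**Theorem 3.** *For all $N$ and $\gamma$,*
$$V^{N,\rm cen}_\gamma\le V_*+C\Big(\frac1H+\frac HN\Big)^\alpha,\qquad V^{N,\rm loc}_\gamma\le V_*+C\Big(\frac1H+\frac{1+\log H}N\Big)^\alpha.$$

*Proof.* Apply Theorem 1 to the process of Lemma 1 or Lemma 8, with $Q_t=P^0(e_t,\mathbb G^N_t)$. The errors in the kernel and in the reward are both at most $L\|\mathbb G^N_t-G_t\|$. After decreasing $\alpha$, this gives the two bounds for $\bar J^N_T$, with $T$ in place of $H$. Conclude by (1) and Jensen's inequality. ∎

We can now state the main result.

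**Theorem 4.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is $K<\infty$ such that the following hold for all $\gamma\in(0,1)$.*

1. *Some mean field policy $\pi$ satisfies $J^N_\gamma(\boldsymbol\pi^N(\pi))\ge V_\gamma-\epsilon$ for all $N\ge K$.*
2. *If $N\ge K(1+\log H)$, then $|V^{N,\rm loc}_\gamma-V_\gamma|\le\epsilon$, and $\boldsymbol\pi^N(\pi)$ is $2\epsilon$-optimal among all local policies.*
3. *If $N\ge KH$, then $|V^{N,\rm cen}_\gamma-V_\gamma|\le\epsilon$. Moreover, for every optimal mean field policy $\pi^*$, the local policy $\boldsymbol\pi^N(\pi^*)$ is $2\epsilon$-optimal among all centralized policies.*

*Proof.* By Corollary 1, Theorems 2 and 3, and (1), there are $H_0$ and $K$ such that part 1 and both upper bounds on the values hold whenever $H\ge H_0$. For $H<H_0$, they follow from Proposition 1 after increasing $K$. Part 1 supplies the matching lower bounds and the optimality claim in part 2. The last claim follows from $J^N_\gamma(\boldsymbol\pi^N(\pi^*))\ge V_\gamma-C\sqrt{H/N}$. ∎

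## VI. LOWER BOUNDS

In this section, $c>0$ is an absolute constant that may change between lines.

**Theorem 5.** *There are two models satisfying Assumptions 1 and 2, both with linear reward and $V_\gamma=0$ for all $\gamma$, such that for all sufficiently large $H$ and $N$:*

1. *in the first, $V^{N,\rm cen}_\gamma\ge c\min\{1,\sqrt{H/N}\}$;*
2. *in the second, $V^{N,\rm loc}_\gamma\ge c\min\{1,(\log H)/N\}$.*

*Proof.* Both models have $\mathcal X=\{\text{wait},+1,-1,\text{good},\text{bad}\}$ and $r=\mu(\text{good})-\mu(\text{bad})$. The states good and bad are absorbing.

1) Take the scenario of Section II, with $\mathcal E=\{\pm1\}$, $\mathcal U=\{\text{stay},\text{release}\}\times\{\pm1\}$ and all agents initially waiting. We have seen that $V_\gamma=0$.

Release $n=\lfloor\min\{H,N\}/4\rfloor$ batches of $s=\lfloor N/n\rfloor$ jobs in successive steps. If the types in batch $j$ sum to $X_j$, let everyone vote for the sign of $X_j$. The batch adds $\mathbb E|X_j|/(2N)$ to the expected reward. Since $\mathbb EX_j^2=s$ and $\mathbb EX_j^4\le3s^2$, Hölder's inequality gives $\mathbb E|X_j|\ge\sqrt{s/3}$. From time $n+1$ on, the reward is a fixed random variable $R$ with
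$$\mathbb ER\ge c\sqrt{n/N},\qquad \mathbb ER^2\le n/N.\tag{12}$$
Earlier expected rewards are nonnegative, and $\gamma^{n+1}\ge1/2$. The claim follows.

2) Let $\mathcal E=\{0,+1,-1\}$. Initially, an agent waits with probability $1/2$ and otherwise has a uniform sign. Agents with a sign have no control. Their signs are redrawn independently and uniformly when the next environment state is $0$, and are kept otherwise. With $\theta=\mu(+1)-\mu(-1)$, let
$$P^0(0\mid e,G)=\tfrac12,\qquad P^0(\pm1\mid e,G)=\tfrac14(1\pm\theta/2).$$
A waiting agent may stay or bet. If it bets, it becomes good when the next environment state is $+1$, bad when it is $-1$, and either with equal probability when it is $0$. In the mean field model, $\theta\equiv0$, so every bet is fair and $V_\gamma=0$.

Let $n=\min\{N,\lfloor(\log H)/3\rfloor\}$ and divide time into trials of $n+1$ steps. All waiting agents bet after the first trial that reads $0,+1,\dots,+1$. This policy is local.

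Condition on the fraction $\rho$ of agents with a sign. Trials succeed independently, each with probability at least $8^{-n}/2$. For large $H$, the bet is therefore resolved after at most $H/2$ steps in expectation, and its expected discount factor is at least $1/2$. The value of $\theta$ at the bet is independent of the time of the bet. Its law is the law under uniform signs, reweighted by $(1+\theta/2)^n$. Write $\mathbb E_n$ for this expectation. The expected reward after the bet is $(1-\rho)\mathbb E_n\theta/4$, which is nonnegative by the symmetry of the uniform law.

The function $M(s)=\log\mathbb E_0(1+\theta/2)^s$ is convex and $M(0)=0$, so
$$\mathbb E_n\theta/2\ge\mathbb E_n\log(1+\theta/2)=M'(n)\ge M(n)/n.$$
Tilt the $\rho N$ signs independently to mean $\kappa=n/(5N)$. The relative entropy of this tilt is at most $\rho N\kappa^2$. The Gibbs variational inequality and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ give
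$$\frac{M(n)}n\ge\frac{\rho\kappa}2-\frac{\rho^2\kappa^2+1/N}4-\frac{\rho N\kappa^2}n\ge\frac{\rho n-5}{20N}.$$
For $n\ge40$ and $\rho\in[1/4,3/4]$, the expected reward after the bet is thus at least $cn/N$. This range of $\rho$ has probability at least $1/2$, which proves the claim. ∎

For the dispatch scenario with $H=N$, Theorems 4 and 5 show that the local value tends to zero while the centralized value stays bounded away from zero. The linear threshold is therefore also the threshold for the value of observing other agents.

Finally, the bounds of Proposition 1 are sharp without Assumption 2.

**Proposition 2.** *There are models satisfying Assumption 1 with $V_\gamma=0$ in which, for all sufficiently large $H$ and $N$, respectively*
$$V^{N,\rm loc}_\gamma\ge c\min\{1,H/\sqrt N\}\qquad\text{and}\qquad V^{N,\rm cen}_\gamma\ge c\min\{1,H^{3/2}/\sqrt N\}.$$

*Proof.* Let the reward be the indicator of an absorbing environment state $\top$, with $e_0\ne\top$. Entering $\top$ with probability $q$ per step has value $\gamma q/(1-\gamma+\gamma q)\ge c\min\{1,Hq\}$.

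For the first model, draw fresh uniform signs for all agents at every step, and enter $\top$ with probability $|\mu(+1)-\mu(-1)|$. This probability vanishes in the mean field model and has mean at least $(3N)^{-1/2}$ with $N$ agents.

For the second, add $\top$ to the dispatch scenario. Enter it with probability $|\mu(\text{good})-\mu(\text{bad})|$, and otherwise move as before. This probability again vanishes in the mean field model. Use the batch policy, coupled with the original scenario until $\top$ is entered. By (12) and the Paley–Zygmund inequality, $|R|\ge c\sqrt{n/N}$ with probability at least $c$. On this event, $q\ge c\sqrt{n/N}$ from time $n+1$ on, which gives the bound. ∎

## VII. CONCLUSION

We have determined the horizons on which mean field control with environment states is valid for arbitrary finite agent dynamics. On a fixed strongly connected environment graph, it approximates centralized control on all sublinear horizons and local control on all subexponential horizons, and neither range can be extended. Several questions remain. The constant $K$ in Theorem 4 is not explicit, because we have no rate for the convergence of $\mathcal T^nF$. The exponent $\alpha$ depends on the model and has not been optimized. It would also be interesting to locate the thresholds for intermediate information structures, such as delayed sharing of agent states.
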